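# Sharp stability bounds for discrete fourth order parabolic problems with time dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward Euler time stepping with mixed finite elements turns $u_t=-\operatorname{div}(a\nabla\operatorname{div}(b\nabla u))$ into a sequence of block systems, each of which is stable. We determine when the whole sequence is stable. Let $a$ and $b$ be symmetric, uniformly elliptic, measurable in space, and Hölder continuous in time with exponents $\alpha,\beta\in(0,1)$. If $\alpha+\beta>1/2$, the equation is well posed, and the scheme on a time independent mesh is stable and convergent with no relation between mesh size and time steps. If $\alpha+\beta\le1/2$, there are scalar coefficients on a cube, arbitrarily close to 1, for which a solution blows up, and others for which a nonzero solution starts from zero. On uniform dyadic grids of the cube we find the exact order of the logarithm of the worst-case amplification. These results extend to a class of moduli of continuity, with a necessary and sufficient integral condition. We also show in one dimension that, for small time steps, repeatedly inserting and removing one mesh node can destabilize the scheme even for time independent coefficients.

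## 1 Introduction

Fourth order parabolic equations of the form
$$u_t=-\operatorname{div}\big(a\nabla\operatorname{div}(b\nabla u)\big)\tag{1.1}$$
are the linear core of models for phase separation with variable mobility [6] and for surface diffusion of graphs [4]. They are commonly split into two second order equations and discretized by mixed finite elements [13]. One backward Euler step of length $\Delta t=\tau^2$ then requires the solution of a system with the matrix
$$\begin{pmatrix}\tau A&M\\ M&-\tau B\end{pmatrix},\tag{1.2}$$
where $M$ is the mass matrix and $A$, $B$ are the stiffness matrices of $a$, $b$.

Much effort has gone into fast solvers for a single system of this kind. Bänsch, Morin and Nochetto [5] constructed preconditioners by operator splitting. Zheng, Chen, Hu, Chen, Nochetto and Xu [20] combined mass lumping with multigrid for two different measurable coefficients, and their model problem is our starting point. Brenner, Diegel and Sung [8] gave a robust solver for a mixed Cahn–Hilliard scheme. In applications such as [4], both coefficients are updated at every step, and one must also know that later steps do not amplify earlier errors. Each step contracts a norm defined by $b$ and a dual norm defined by $a$. Stability is therefore elementary if one coefficient is Lipschitz in time, and also if $a=b$. For two different rough coefficients these arguments give no uniform bound.

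On the continuous level, (1.1) is a multiplicative perturbation of an evolution equation governed by a form on $H^{-1}$. The theorem of Arendt, Dier, Laasri and Ouhabaz [2] applies when $a$ is measurable and $b$ is piecewise Lipschitz in time. The closest result we know is that of Achache and Ouhabaz [1]. It applies when $a$ is continuous in time and the modulus of $b$ satisfies $\int_0\omega_b(r)r^{-3/2}dr<\infty$. Half a time derivative is also the requirement in the positive results on Lions' maximal regularity problem [3, 11, 15]. Counterexamples to maximal regularity are due to Fackler [14], to Bechtel, Mooney and Veraar [7], and to Niebel [17]. In those examples the variational solution exists and is unique, and only its regularity fails. To our knowledge, it was not known whether the regularities of $a$ and $b$ can be added, or whether (1.1) can lose existence or uniqueness.

In this work we answer both questions for uniformly elliptic coefficients. Let $\omega_a,\omega_b$ be their moduli of continuity in time, subject to the mild power conditions of Section 2, and put
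$$\kappa(\delta)=\int_\delta^1\frac{\omega_a(r)\,\omega_b(r)}{r^{3/2}}\,dr .\tag{1.3}$$
Let $S$ be the largest factor by which the scheme can amplify the $H^1$ norm on $[0,1]$, over all such coefficients. For multilinear elements on uniform dyadic grids of a cube and uniform time steps, we prove
$$1+\log S\asymp1+\kappa(\delta)^2,\qquad \delta\asymp\max(\Delta t,h^4).$$
The upper bound, with the appropriate $\delta$, holds for every bounded domain, every time independent mesh and all step sequences, with consistent or lumped mass.

If $\kappa(0)<\infty$, then (1.1) is well posed in $H^1_0$, in an integrated form defined in Section 4, and the scheme converges. If $\kappa(0)=\infty$, we construct on the cube a solution that blows up, and a nonzero solution that tends to zero in $H^1_0$ as $t\to0$. For Hölder coefficients the threshold is $\alpha+\beta=1/2$. In particular, on the cube, the problem is well posed for all elliptic $a,b\in C^\alpha(\overline\Omega\times[0,1])$ exactly when $\alpha>1/4$. Mesh changes can have a similar effect. In one dimension, for time independent coefficients with opposite jumps, switching a single node on and off gives unbounded growth rates when $h$ is small and $\Delta t$ is small depending on $h$.

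Informally, the mechanism is as follows. An oscillation of $b$ with frequency $\xi$ and wave number $\xi^{1/4}$ makes $\nabla\operatorname{div}(b\nabla u)$ oscillate with size $\omega_b(1/\xi)\xi^{1/2}|\nabla u|$. Its product with an opposite oscillation of $a$ has a nonzero mean. Summed over frequencies, these means act as a backward diffusion of strength $\kappa$, whose largest growth rate is of order $\kappa^2$.

The upper bound combines Young's integration [19] with freezing of coefficients in the manner of Campanato [9]. Gluing periodic stages of increasing frequency goes back to Miller [16] and to Colombini, De Giorgi and Spagnolo [10], and time blocks of lacunary modes are used in [17]. An effective drift created by modulating two coefficients of the heat equation appears in [18].

Section 2 describes the problem and its discretization. Section 3 proves the upper bound, and Section 4 well-posedness and convergence. Section 5 contains the lower bound and the counterexamples, and Section 6 treats mesh changes.

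## 2 Model Problem and Discretization

### 2.1 Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain. We consider
$$u_t-\operatorname{div}(a\nabla v)=0,\qquad \operatorname{div}(b\nabla u)+v=0\quad\text{in }\Omega\times(0,1),\qquad u=v=0\ \text{ on }\partial\Omega.\tag{2.1}$$
Fix $\Lambda>1$ and positive functions $\omega_a,\omega_b$ on $(0,\infty)$. We assume that, for some $\eta\in(0,1/2]$, both satisfy
$$\omega(r)r^{-\eta}\ \text{is nondecreasing},\qquad \omega(r)r^{\eta-1}\ \text{is nonincreasing}.\tag{2.2}$$
The main example is $\omega_a=r^\alpha$, $\omega_b=r^\beta$ with $\alpha,\beta\in(0,1)$. Let $\mathcal C$ be the class of pairs of measurable symmetric matrix fields $(a,b)$ with eigenvalues in $[\Lambda^{-1},\Lambda]$ and
$$\|a(t)-a(s)\|_\infty\le\omega_a(|t-s|),\qquad \|b(t)-b(s)\|_\infty\le\omega_b(|t-s|).$$
Constants $c,C>0$, including those implied by $\asymp$ and $O(\cdot)$, depend only on $d,\Lambda,\omega_a,\omega_b$.

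A *weak solution* on an interval is a pair satisfying (2.1) with $u,v\in L^2(H^1_0)$ and $u_t\in L^2(H^{-1})$. We quote one result, applied with the pivot space $H^{-1}$.

**Lemma 2.1 (Lipschitz coefficients [2, Theorem 4.2]).** *If $(a,b)\in\mathcal C$ is Lipschitz in time on a compact interval, then each initial value in $H^1_0$ has a unique weak solution there, and $u\in C(H^1_0)$.*

### 2.2 Finite element discretization

Let $\mathbb V$ be a finite element subspace of $H^1_0(\Omega)$, or $H^1_0(\Omega)$ itself. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $|w|_1=\|\nabla w\|$. The dual space $\mathbb V'\supset\mathbb V$ carries the dual norm $|\cdot|_{-1}$. Let $A(t),B(t),K:\mathbb V\to\mathbb V'$ be the stiffness operators with coefficients $a(t)$, $b(t)$, $1$. For $G(t)=A(t)^{-1}$ we have
$$|(G(t)-G(s))w|_1\le\Lambda^2\omega_a(|t-s|)\,|w|_{-1}.$$

Given $0=t_0<\dots<t_N=1$ and $\Delta t_n=t_n-t_{n-1}$, the scheme determines $u^n,v^n\in\mathbb V$ by
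$$(u^n-u^{n-1},\phi)+\Delta t_n(A(t_n)v^n,\phi)=0,\qquad (v^n,\phi)=(B(t_n)u^n,\phi)\qquad\forall\phi\in\mathbb V.\tag{2.3}$$
In the unknowns $(\tau v^n,u^n)$ its matrix is (1.2). Testing with $v^n$ gives
$$(B(t_n)u^n,u^n)+2\Delta t_n(A(t_n)v^n,v^n)\le(B(t_n)u^{n-1},u^{n-1}).\tag{2.4}$$

The *stability constant* $S$ is the supremum of $|u^n|_1/|u^m|_1$ over $(a,b)\in\mathcal C$, $0\le m\le n\le N$ and nonzero starting values $u^m\in\mathbb V$. The *resolution* of the scheme is
$$\delta=\min\big\{1,\ \max(\min_n\Delta t_n,\ \lambda_{\max}^{-2})\big\},\tag{2.5}$$
where $\lambda_{\max}=\sup|w|_1/|w|_{-1}\le\infty$ is the supremum of the eigenvalues of $K$. On quasi-uniform meshes $\lambda_{\max}^{-2}$ is of order $h^4$.

## 3 Stability Analysis

We treat the scheme and the differential equation together. Let $\mathbb T$ be either the set of nodes $t_n$ or all of $[0,1]$, and put $\bar\sigma=\min\{t\in\mathbb T:t\ge\sigma\}$. In the first case $u$ denotes the piecewise linear interpolant of the $u^n$. Both problems take the form
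$$\int_s^tG(\bar\sigma)\,du(\sigma)+\int_s^tB(\bar\sigma)u(\bar\sigma)\,d\sigma=0,\qquad s<t.\tag{3.1}$$
For $\mathbb T=[0,1]$ the first integral is defined after Lemma 3.1.

For $\delta\in[0,1]$ let $\omega_\delta(r)=\omega_b(r)$ if $r\ge\delta$, and $\omega_\delta(r)=\omega_b(\delta)(r/\delta)^{1/2}$ if $r<\delta$. Then $\omega_\delta(r)r^{-\eta}$ is nondecreasing. We assume
$$\|b(t)-b(s)\|_\infty\min(1,\lambda_{\max}r^{1/2})\le\omega_\delta(r)\qquad\text{for }s,t\in\mathbb T,\ |t-s|\le r.\tag{3.2}$$
This holds for $\delta=0$, for $\delta$ given by (2.5), and whenever $\|b_t\|_\infty\le\omega_b(\delta)/\delta$.

We work on a window $[0,R]$ with $R\le1$, and suppose that
$$\varepsilon=\omega_a(R)+\omega_\delta(R)+R^{1/2}\int_0^{2R}\omega_a(\rho)\omega_\delta(\rho)\rho^{-3/2}d\rho$$
is finite. For $0\le s<t\le R$ and $r=t-s$, increments are measured by
$$\psi(s,t)=r\,t^{-1/2}(t/r)^{\eta/2}+r\chi(r),\qquad \chi(r)=\int_r^{2R}\omega_\delta(\rho)\rho^{-3/2}d\rho .$$
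We need two properties of $\psi$. The first is
$$\psi(s',t')\le5\Big(\frac{t'-s'}{r}\Big)^{1/2}\psi(s,t)\qquad\text{for }[s',t']\subset[s,t].\tag{3.3}$$
For the first term of $\psi$ this follows from $(t'-s')/t'\le r/t$. For the second, use $\chi(r')\le\chi(r)+2\omega_\delta(r)r'^{-1/2}$ for $r'\le r$, and $\chi(r)\ge\frac12\omega_\delta(r)r^{-1/2}$.

The second property follows by summing geometric series. With $r_l=2^{-l}r$,
$$\sum_{l\ge0}\omega_a(r_l)\big[t^{-1/2}(t/r_l)^{\eta/2}+\chi(r_l)\big]\le C\varepsilon_r\,t^{-1/2},\tag{3.4}$$
where
$$\varepsilon_r=\omega_a(r)(R/r)^{\eta/2}+R^{1/2}\int_0^{2R}\omega_a(\min(r,\rho))\,\omega_\delta(\rho)\rho^{-3/2}d\rho .$$
Note that $\varepsilon_r\le\varepsilon$, and that $\varepsilon_r$ decreases to $0$ with $r$.

**Lemma 3.1 (Young type estimate).** *Suppose that $|u(t')-u(s')|_{-1}\le X\psi(s',t')$ for all $[s',t']\subset[s,t]$. Then every partition $s=s_0<\dots<s_m=t$ satisfies*
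$$\Big|\sum_{i=1}^m\big(G(s_i)-G(t)\big)\big(u(s_i)-u(s_{i-1})\big)\Big|_1\le C\varepsilon_rX\,r\,t^{-1/2}.$$

*Proof.* Divide $(s,t]$ into $2^l$ half-open cells of length $r_l$. Let $\pi_l(i)$ be the largest partition point in the cell containing $s_i$, and set $I_l=\sum_iG(\pi_l(i))(u(s_i)-u(s_{i-1}))$. The sum in the lemma equals $I_l-I_0$ for large $l$.

In $I_l-I_{l-1}$, group the indices with equal $\pi_l$. On each group $\pi_{l-1}$ is constant, $|\pi_l-\pi_{l-1}|\le2r_l$, and the increments of $u$ telescope. The resulting intervals have at most one endpoint in each cell. Cutting them at the cell boundaries therefore leaves at most two pieces per cell. By (3.3),
$$|I_l-I_{l-1}|_1\le C\omega_a(r_l)X\sum_{k=1}^{2^l}\psi\big(s+(k-1)r_l,\,s+kr_l\big).$$
Since $\sum_kr_l(s+kr_l)^{-1/2}\le2rt^{-1/2}$, the last sum is at most $2r[t^{-1/2}(t/r_l)^{\eta/2}+\chi(r_l)]$. Now apply (3.4). ∎

Because $rt^{-1/2}\le2(\sqrt t-\sqrt s)$, refining a partition of width at most $\rho$ changes the sum $\sum_iG(s_i)(u(s_i)-u(s_{i-1}))$ by at most $C\varepsilon_\rho X$. Hence $\int G\,du$ exists as the limit of these sums, and the estimate of the lemma passes to the limit.

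Next fix a time $t_*$, mark operators at that time by $*$, and put $L=A_*B_*$. Let $E(t,s)$ be the solution operator of (3.1) with these frozen coefficients. The starting time $s$ need not be a node, and $E(t,\sigma)E(\sigma,s)=E(t,s)$.

**Lemma 3.2 (Frozen coefficients).** *The operators $E(t,s)$ are uniformly bounded in $|\cdot|_1$ and $|\cdot|_{-1}$. If $t\in\mathbb T$, $r=t-s>0$ and $0\le\rho\le r$, then*
$$|LE(t,s)w|_{-1}\le Cr^{-1}|w|_{-1},$$
$$|E(t,s)w|_1+|E(t,s)A_*w|_{-1}\le C\min(r^{-1/2},\lambda_{\max})\,|w|_{-1},$$
$$|E(t,s)w-E(t-\rho,s)w|_{-1}\le C\frac\rho r\min\big(|w|_{-1},\,r^{1/2}|w|_1\big).$$

*Proof.* The operator $L$ is positive and self-adjoint on $\mathbb V'$ with the inner product $(G_*\cdot,\cdot)$, and its quadratic form is $(B_*w,w)\asymp|w|_1^2$. On an eigenvector with eigenvalue $\lambda$, $E(\sigma,s)$ acts by the solution of $y'(\sigma)=-\lambda y(\bar\sigma)$, $y(s)=1$. This function is positive, decreasing and convex. Hence
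$$\lambda r\,y(t)\le1-y(t)\le\min(1,\lambda r),\qquad y(t-\rho)-y(t)\le\frac\rho r\,(1-y(t)).$$
Together with $|w|_1\le\lambda_{\max}|w|_{-1}$, this gives all the bounds except the one for $EA_*$. That one follows from $(G_*EA_*w,\phi)=(w,E\phi)$, which also extends $EA_*$ to $\mathbb V'$. ∎

**Lemma 3.3 (Short time estimate).** *There is $\varepsilon_0>0$, depending only on $\Lambda$ and $\eta$, with the following property. Assume (3.2) and $\varepsilon\le\varepsilon_0$. Let $u$ solve (3.1) on $[0,T]$, where $T\in\mathbb T\cap(0,R]$, and suppose that*
$$Y=\sup_{[0,T]}|u|_1,\qquad X=\sup_{0\le s<t\le T}\frac{|u(t)-u(s)|_{-1}}{\psi(s,t)}$$
*are finite, as they always are for the scheme. Then, with $E$ frozen at $T$,*
$$X+Y\le C|u(0)|_1,\qquad |u(T)-E(T,0)u(0)|_1\le C\varepsilon|u(0)|_1 .$$

*Proof.* Fix $t\in\mathbb T\cap(0,T]$ and freeze the coefficients at $t$.

*Step 1: comparison at one scale.* We claim that, for $0\le s\le\sigma\le t$ and $r=t-s$,
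$$|u(\sigma)-E(\sigma,s)u(s)|_{-1}\le D(r):=C\big(\varepsilon X\,r\,t^{-1/2}+Y\omega_\delta(r)r^{1/2}\big).\tag{3.5}$$
By piecewise linearity it suffices to consider $\sigma=t'\in\mathbb T$. Put
$$F(\sigma)=\int_\sigma^{t'}\big(G_*-G(\bar\rho)\big)du(\rho),\qquad g(\sigma)=(B_*-B(\sigma))u(\sigma).$$
Expand in eigenvectors of $L$, use variation of constants, and sum or integrate by parts. This gives
$$u(t')-E(t',s)u(s)=E(t',s)A_*F(s)+\int_s^{t'}\big[LE(t',\underline\sigma)A_*F(\bar\sigma)+E(t',\underline\sigma)A_*g(\bar\sigma)\big]d\sigma,$$
where $\underline\sigma$ is the largest point of $\mathbb T\cup\{s\}$ not exceeding $\sigma$.

Split $G_*-G(\bar\rho)$ at $G(t')$. By Lemma 3.1, (3.3) and the term $l=0$ of (3.4),
$$|F(\sigma)|_1\le CX\big[\omega_a(r)\psi(\sigma,t')+\varepsilon(t'-\sigma)t'^{-1/2}\big]\le C\varepsilon X\,r\,t^{-1/2}\Big(\frac{t'-\sigma}{r}\Big)^{1/2}.$$
By Lemma 3.2, the two terms containing $F$ are therefore bounded by $C\varepsilon Xrt^{-1/2}$. The term containing $g$ is bounded by $Cr^{1/2}\min(1,\lambda_{\max}r^{1/2})\sup|g(\bar\sigma)|_{-1}$. By (3.2) this is at most $CY\omega_\delta(r)r^{1/2}$, which proves (3.5).

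*Step 2: summation over scales.* Let $r_l=2^{-l}t$ and $w_l(\sigma)=E(\sigma,t-r_l)u(t-r_l)$. On $[t-r_{l+1},t]$, the difference $w_{l+1}-w_l$ solves the frozen problem with an initial value of $|\cdot|_{-1}$ norm at most $D(r_l)$. Also $w_l(t)\to u(t)$ in $\mathbb V'$. Lemma 3.2 gives
$$|u(t)-E(t,0)u(0)|_1\le C\sum_{l\ge0}r_l^{-1/2}D(r_l)\le C\varepsilon(X+Y).\tag{3.6}$$

For $0<\rho\le t$, choose $m$ with $r_{m+1}<\rho\le r_m$. Write $u=(u-w_m)+w_0+\sum_{l<m}(w_{l+1}-w_l)$. By (3.5) and the last estimate of Lemma 3.2,
$$|u(t)-u(t-\rho)|_{-1}\le C\rho\Big[t^{-1/2}Y+\sum_{l\le m}\frac{D(r_l)}{r_l}\Big].$$
Since $m+1\le C(t/\rho)^{\eta/2}$ and $\sum_{l\le m}\omega_\delta(r_l)r_l^{-1/2}\le2\chi(\rho)$, we obtain
$$|u(t)-u(t-\rho)|_{-1}\le C(Y+\varepsilon X)\,\psi(t-\rho,t).\tag{3.7}$$

*Step 3: absorption.* We extend (3.7) to intervals whose right endpoint is not a node. An interval inside one step can be moved to the right end of that step. This preserves the increment of $u$ and decreases $\psi$. Any other interval is split at its last node, and (3.3) is applied to both parts. Thus $X\le C(Y+\varepsilon X)$, while (3.6) gives $Y\le C|u(0)|_1+C\varepsilon(X+Y)$. For small $\varepsilon_0$ the first assertion follows, and the second is (3.6) at $t=T$. ∎

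**Theorem 3.4 (Upper bound).** *For every $\Omega$, every $\mathbb V$ and every partition, with $\delta$ given by (2.5),*
$$S\le C\exp\big(C\kappa(\delta)^2\big).$$
*For uniform time steps the same bound holds in the norms $\|\cdot\|$ and $|\cdot|_{-1}$.*

*Proof.* By (2.2),
$$\int_0^1\omega_a\omega_\delta\,r^{-3/2}dr\le\kappa(\delta)+\eta^{-1}\omega_a(\delta)\omega_b(\delta)\delta^{-1/2}\le C(1+\kappa(\delta)).$$
So $\varepsilon\le\varepsilon_0$ for $R=c(1+\kappa(\delta))^{-2}$. Starting at any node, Lemma 3.3 controls the solution up to the last node within distance $R$. By (2.4), one more step multiplies $|u|_1$ by at most $\Lambda$. Together these advance time by more than $R$, so $S\le C^{1+1/R}$.

For uniform steps, the adjoint of a product of operators $(I+\Delta tA(t_n)B(t_n))^{-1}$ is a scheme of the same type, with time reversed and $a$, $b$ exchanged. Since $\kappa$ is symmetric in the two moduli, we obtain the bound in $|\cdot|_{-1}$. Interpolation gives it in $\|\cdot\|$. ∎

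**Remark 3.5 (Mass lumping and inexact solves).** For finite-dimensional $\mathbb V$, the proof only uses that $(\cdot,\cdot)$ is an inner product. It therefore also covers the lumped mass matrix. If an iterative solver leaves an error of $|\cdot|_1$ norm at most $\epsilon$ in each $u^n$, the accumulated error is at most $NS\epsilon$.

## 4 Well-Posedness and Convergence

Assume $\kappa(0)<\infty$, and form $\psi$ with $\delta=0$ and $R=1$. We call a bounded function $u:[0,1]\to H^1_0$ a *solution* of (2.1) if $|u(t)-u(s)|_{-1}\le X\psi(s,t)$ for some $X$, and (3.1) holds in $H^{-1}$ with $\mathbb T=[0,1]$.

**Theorem 4.1 (Well-posedness and convergence).** *Let $\kappa(0)<\infty$, $(a,b)\in\mathcal C$ and $u_0\in H^1_0$. There is a unique solution with $u(0)=u_0$, and $|u(t)|_1\le C|u(s)|_1$ for $s\le t$.*

*Take spaces $\mathbb V_h$ with $\inf_{w\in\mathbb V_h}|\phi-w|_1\to0$ for every $\phi\in H^1_0$, partitions with $\max_n\Delta t_n\to0$, and starting values $u_h^0\to u_0$ in $H^1_0$. Then the solutions of (2.3) converge to $u$ in $C([0,1];L^2)$.*

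*Proof.* Choose a window length $R_0$ for which $\varepsilon\le\varepsilon_0$ with $\delta=0$. Changing $R$ replaces $\psi$ by an equivalent function, and moving the time origin forward increases $\psi$. Lemma 3.3 therefore applies to a solution on every window of length $R_0$. This gives the bound and uniqueness.

The discrete solutions $u_h$ are uniformly bounded in $H^1_0$ by Theorem 3.4. Suppose the steps are shorter than $R_0/4$, and let $t-s\le R_0/4$. Apply Lemma 3.3 on the window that starts at the last node not exceeding $\max(t-R_0/2,0)$. We obtain
$$|u_h(t)-u_h(s)|_{-1}\le X\psi(s,t)\tag{4.1}$$
in the dual norm of $\mathbb V_h$, with $X$ independent of the discretization. Subdivision extends this to all $s<t$. Since $\|w\|^2\le|w|_1|w|_{-1}$, the $u_h$ are equicontinuous in $L^2$. By the theorems of Rellich and Arzelà–Ascoli, a subsequence converges in $C([0,1];L^2)$. Its limit $u$ is bounded in $H^1_0$ and inherits (4.1).

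To identify $u$, test (3.1) on $[\bar s,\bar t]$ with functions $\phi_h\in\mathbb V_h$ converging to $\phi$ in $H^1_0$. The second integral passes to the limit by weak convergence in $H^1_0$ and dominated convergence. For the first, fix a partition $\{s_i\}$ of $[s,t]$ of width $\rho$. By Lemma 3.1, once the steps are small, the integral differs by at most $C\varepsilon_{2\rho}X$ from
$$\sum_iG_h(\bar s_i)\big(u_h(\bar s_i)-u_h(\bar s_{i-1})\big).$$
By Céa's lemma, this finite sum converges to $\sum_iG(s_i)(u(s_i)-u(s_{i-1}))$. Letting $\rho\to0$ shows that $u$ is a solution. By uniqueness, the whole sequence converges. ∎

**Remark 4.2 (Agreement with weak solutions).** Coefficients that are Lipschitz in time belong to a class with $\kappa(0)<\infty$. For them, (2.4) also bounds $\sum_n\Delta t_n|v^n|_1^2$. The limit in Theorem 4.1 is then the weak solution of Lemma 2.1, and the $v^n$ converge weakly in $L^2(H^1_0)$. Norm bounds for the scheme thus carry over to the weak solution.

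## 5 Sharpness

In this section $\Omega=(0,\pi)^d$. The space $\mathbb V$ consists of multilinear elements on the uniform grid of width $h\in\pi2^{-\mathbb N}$, or is $H^1_0$, in which case we put $h=0$. The time step $\Delta t$ is uniform. The case $h=\Delta t=0$ stands for (2.1).

### 5.1 Oscillating coefficients

For $1\le n<\pi/h$, let $e_n$ be the interpolant of $\sin(nx_1)\sin x_2\cdots\sin x_d$, normalized in $L^2$. Then $Ke_n=\lambda_ne_n$ with $\lambda_n\asymp n^2$.

Let $C_j$ be the stiffness operator with coefficient $\cos(2^jx_1)$, so that $|C_jw|_{-1}\le|w|_1$. Odd periodic extension shows that $C_je_n$ is a combination of $e_{n+2^j}$ and $e_{n-2^j}$. Here indices are identified up to sign and, if $h>0$, modulo $2\pi/h$. For $q\le2^{j-2}$ and small $2^jh$, direct integration and the interpolation error estimate give
$$(C_je_q,e_{q+2^j})=\tfrac12\big(q(q+2^j)+d-1\big)+O(4^jhq).$$
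Together with $|C_je_q|_{-1}\le|e_q|_1$, this yields
$$\|C_je_q\|^2\asymp4^j\lambda_q.\tag{5.1}$$

Let $\xi_j=\nu16^j$. We take $\nu=2\pi$ if $\Delta t=0$. Otherwise we choose $\nu\in[1,16)$ so that $2\pi/(\nu\Delta t)$ is a power of 16. Put $a_j=c_0\omega_a(16^{-j})$ and $b_j=c_0\omega_b(16^{-j})$. For integers $0\le J\le J'$ with
$$16^{J'}\max(\Delta t,h^4)\le c_0,\tag{5.2}$$
define
$$a=1+\sum_{j=J}^{J'}a_j\cos(2^jx_1)\sin(\xi_jt),\qquad b=1-\sum_{j=J}^{J'}b_j\cos(2^jx_1)\sin(\xi_jt).\tag{5.3}$$

By (2.2), $\sum_ja_j\min(2,\xi_jr)\le Cc_0\omega_a(r)$, and likewise for $b$. We fix $c_0$ so small that $(a,b)\in\mathcal C$ even with the moduli $\omega_a/2$, $\omega_b/2$, that (5.1) holds for $j\le J'$, that $\xi_{J'}\Delta t\le1/2$, and that
$$\|b_t\|_\infty\le16^{J'}\omega_b(16^{-J'}).\tag{5.4}$$
If $\Delta t>0$, the period $2\pi/\xi_J$ is a whole number of steps. Set
$$\gamma=\sum_{j=J}^{J'}a_jb_j4^j .$$
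Let $\mathbb X$ be the closed span of the $e_n$ with $n\equiv\pm q\pmod{2^J}$. The orthogonal projection onto $\mathbb X$ commutes with $K$ and with $C_J,\dots,C_{J'}$.

**Lemma 5.1 (A growing solution).** *There is $\theta_0>0$ with the following property. Suppose that $\theta\le\theta_0$ and*
$$\sum_{j=J}^{J'}(a_j+b_j)\le\theta,\qquad \gamma\le\theta^24^J,\qquad \lambda_q\le\theta\gamma.$$
*Then the problem with coefficients (5.3) has a real solution $\exp(\mu t)(e_q+\tilde u(t))$ with values in $\mathbb X$, where $\tilde u$ has period $2\pi/\xi_J$ and*
$$\mu\ge c\lambda_q\gamma,\qquad |\tilde u(t)|_1\le C\theta|e_q|_1 .$$
*If $h=\Delta t=0$, it is a weak solution.*

*Proof.* Write $\lambda=\lambda_q$, $A=K+\tilde A$ and $B=K+\tilde B$. All sums over $i$ and $j$ run from $J$ to $J'$. Since $\lambda\le\theta^34^J$, we have $q\le2^{J-2}$. Every other $e_n$ in $\mathbb X$ thus has $n\ge2^{J-1}$.

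*Step 1: Fourier expansion.* For $0\le z\le\xi_J$, define $\mu\ge z$ by $\exp(-\mu\Delta t)=1-z\Delta t$, with $\mu=z$ if $\Delta t=0$. We look for a solution $\exp(\mu t)(u,v)$ with $(u,v)$ periodic, and expand in $\exp(\mathrm i\xi t)$, $\xi\in\xi_J\mathbb Z$. If $\Delta t>0$, frequencies are taken modulo $2\pi/\Delta t$, and $|\xi|$ is the distance to $0$ in this group. Put $\langle\xi\rangle=\max(|\xi|,\xi_J)$. The equations become
$$z_\xi u_\xi+Kv_\xi=f_\xi,\qquad Ku_\xi-v_\xi=g_\xi,\qquad\text{with } f=-\tilde Av,\quad g=-\tilde Bu.\tag{5.5}$$
Here $z_\xi=z+(1-z\Delta t)(1-\exp(-\mathrm i\xi\Delta t))/\Delta t$, or $z_\xi=z+\mathrm i\xi$ if $\Delta t=0$. In both cases $\operatorname{Re}z_\xi\ge0$ and $c|\xi|\le|z_\xi|\le2\langle\xi\rangle$.

We call $(\xi,n)=(0,q)$ the principal mode. On all other modes, $|z_\xi+\lambda_n^2|\ge c(\langle\xi\rangle+\lambda_n^2)$. There we define $(u,v)=\mathcal R(f,g)$ by solving the first two equations of (5.5):
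$$u_\xi=(z_\xi+K^2)^{-1}(f_\xi+Kg_\xi),\qquad v_\xi=(z_\xi+K^2)^{-1}(Kf_\xi-z_\xi g_\xi).$$
On the principal mode we set $\mathcal R(f,g)=(0,-g)$, which solves the second equation only. Using $\lambda\le\xi_J^{1/2}$ on that mode, we find
$$|u_\xi|_1+\langle\xi\rangle^{-1/2}|v_\xi|_1\le C\big(\langle\xi\rangle^{-1/2}|f_\xi|_{-1}+|g_\xi|_{-1}\big).\tag{5.6}$$

*Step 2: a norm in which the oscillation is small.* Define
$$W(\xi)=\frac\gamma\theta+\sum_ja_j\min(\xi_j,\langle\xi\rangle)^{1/2},\qquad Z(\xi)=\frac{W(\xi)}{\langle\xi\rangle^{1/2}},$$
$$\|(u,v)\|_W=\sum_\xi\big(W(\xi)|u_\xi|_1+Z(\xi)|v_\xi|_1\big).$$
The sequences $a_j$ and $b_j$ decay geometrically, so $\sum_{i,j}a_ib_j4^{\min(i,j)}\le C\gamma$. Moreover $W$ is subadditive and $W\ge\gamma/\theta$. Hence
$$\sum_jb_jW(\xi_j)\le C\gamma,\qquad \sum_jb_jW(\xi\pm\xi_j)\le\theta W(\xi)+C\gamma\le C\theta W(\xi).\tag{5.7}$$
Next, $Z\le2\theta$ everywhere. If $\xi_j\le|\xi|/2$, then $Z(\xi\pm\xi_j)\le\sqrt2Z(\xi)$. The sum of $a_j$ over the remaining $j$ is at most $\sqrt2Z(\xi)$. Therefore
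$$\sum_ja_jZ(\xi\pm\xi_j)\le C\theta Z(\xi).\tag{5.8}$$
By (5.6)–(5.8), the operator $\mathcal T(u,v)=-\mathcal R(\tilde Av,\tilde Bu)$ has norm at most $C\theta\le1/2$.

*Step 3: all equations but one.* Let $y_1=-\mathcal R(0,\tilde Be_q)$ and $y_2=-\mathcal R(\lambda\tilde Ae_q,0)$. By (5.7) and $Z\le2\theta$, we have $\|y_1\|_W\le C\lambda^{1/2}\gamma$ and $\|y_2\|_W\le C\theta^2\lambda^{3/2}$. Thus $y=(\tilde u,\tilde v)=(I-\mathcal T)^{-1}(y_1+y_2)$ satisfies
$$\|y\|_W\le C\lambda^{1/2}\gamma,\qquad \|y-y_1\|_W\le C\theta\lambda^{1/2}\gamma.\tag{5.9}$$
It is real and depends continuously on $z$. Since $W\ge\gamma/\theta$, we get $|\tilde u(t)|_1\le C\theta\lambda^{1/2}$.

The pair $(e_q+\tilde u,\lambda e_q+\tilde v)$ satisfies (5.5), except possibly for the principal mode of the first equation. Let $m(f)$ be the time average of $(f(t),e_q)$. The missing equation is
$$\Phi(z):=z+\lambda^2+\lambda\,m(\tilde B\tilde u)+m(\tilde A\tilde v)=0.$$

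*Step 4: the remaining equation.* We have $|m(\tilde B\tilde u)|\le C\theta^2\lambda$. Since $Z(\xi_j)\ge a_j$, every pair satisfies $|m(\tilde Av)|\le\lambda^{1/2}\|(u,v)\|_W$. By (5.9), we may replace $\tilde v$ by the second component $v_1$ of $y_1$, with an error $O(\theta\lambda\gamma)$. Orthogonality in time gives
$$m(\tilde Av_1)=-\frac12\sum_ja_jb_j\Big(\operatorname{Re}\frac{z_{\xi_j}}{z_{\xi_j}+K^2}\,C_je_q,\ C_je_q\Big).$$
Only the indices $n=2^j\pm q$ occur in $C_je_q$. For them $\lambda_n^2\asymp|z_{\xi_j}|$, and so
$$1\ge\operatorname{Re}\frac{z_{\xi_j}}{z_{\xi_j}+\lambda_n^2}\ge\frac{|z_{\xi_j}|^2}{(|z_{\xi_j}|+\lambda_n^2)^2}\ge c.$$
By (5.1), $-m(\tilde Av_1)\asymp\lambda\gamma$. As $\lambda^2\le\theta\lambda\gamma$, for small $\theta_0$ we conclude that
$$z-C\lambda\gamma\le\Phi(z)\le z-c\lambda\gamma\qquad(0\le z\le\xi_J).$$
Since $\lambda\gamma\le\theta^5\xi_J$, the function $\Phi$ has a zero, and that zero is at least $c\lambda\gamma$.

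Finally let $\Delta t=0$. Time translations are isometries that commute with $\mathcal R$, and the translates of $\mathcal T$, $y_1$, $y_2$ depend smoothly on the shift. The same is then true of $y$, so $\tilde u,\tilde v\in C^\infty(\mathbb R;H^1_0)$. ∎

### 5.2 The lower bound

**Theorem 5.2 (Lower bound).** *For the discretizations of this section with $\Delta t>0$,*
$$S\ge c\exp\big(c\kappa(\delta)^2\big).$$

*Proof.* Since $S\ge1$, we may assume that $\kappa(\delta)$ is large. Let $J'$ be the largest integer satisfying (5.2). Then $16^{-J'}\asymp\delta$, and by (2.2)
$$\gamma_0:=\sum_{j=0}^{J'}a_jb_j4^j\asymp\kappa(\delta).$$
Fix a small $\theta$, and let $J$ be the least integer with $\theta^24^J\ge\gamma_0$. Since $a_jb_j\to0$, we have $\sum_{j<J}a_jb_j4^j=o(4^J)=o(\gamma_0)$ as $\gamma_0\to\infty$. For large $\gamma_0$ it follows that $J\le J'$, that $\gamma\ge\gamma_0/2$, and that $\sum_{j\ge J}(a_j+b_j)\le\theta$.

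Choose $q$ with $c\gamma\le\lambda_q\le\theta\gamma$. The solution of Lemma 5.1 then satisfies $|u^N|_1\ge\frac13\exp(c\gamma^2)|u^0|_1$. ∎

Combining Theorems 3.4 and 5.2, we obtain the following result.

**Corollary 5.3 (Order of the amplification).** *For these discretizations, $1+\log S\asymp1+\kappa(\delta)^2$ and $\delta\asymp\max(\Delta t,h^4)$. For $\omega_a=r^\alpha$ and $\omega_b=r^\beta$,*
$$1+\log S\asymp\begin{cases}1,&\alpha+\beta>1/2,\\ 1+\log^2\delta,&\alpha+\beta=1/2,\\ \delta^{-(1-2\alpha-2\beta)},&\alpha+\beta<1/2.\end{cases}$$

### 5.3 Blow-up and non-uniqueness

The coefficients in Theorem 5.2 depend on the discretization. We now construct fixed coefficients for which the equation itself fails.

**Theorem 5.4 (Ill-posedness).** *Let $\Omega=(0,\pi)^d$ and $\kappa(0)=\infty$. Each of the following occurs for some scalar pair $(a,b)\in\mathcal C$, which can be taken arbitrarily close to $(1,1)$ in the maximum norm.*

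1. *The coefficients are Lipschitz in time on $[0,T]$ for every $T<1$, and the weak solution with $u(0)=e_1$ does not belong to $L^1(\Omega\times(0,1))$.*
2. *The coefficients are Lipschitz in time on $[T,1]$ for every $T>0$. There is $u\in C([0,1];H^1_0)$ with $u(0)=0$ and $u(1)\ne0$ that is a weak solution on each such interval. If $\omega_a=r^\alpha$ and $\omega_b=r^\beta$ with $\alpha+\beta<1/2$, it is a weak solution on all of $[0,1]$.*

*Proof.* We take $h=\Delta t=0$ and $q=1$, and fix a small $\theta$.

*Step 1: the stages.* The series $\sum_ja_jb_j4^j$ diverges. For each $n\ge n_0$, stage $n$ uses (5.3) with $J=n$ and the least $J'\ge n$ for which $\gamma\ge n^4$. Each term of the series is at most four times the preceding one, so
$$\gamma\le\max(5n^4,\ a_nb_n4^n)=o(4^n).$$
For large $n_0$, Lemma 5.1 applies and gives a rate $\mu_n\ge cn^4$. The period is $p=16^{-n}$. The stage lasts for a time $\ell_n\in[n^{-2},2n^{-2}]$ that is a multiple of $p$. Thus $\mu_n\ell_n\ge cn^2$, and $\sum_n\ell_n<1$.

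Both coefficients equal 1 at the two ends of a stage. Placing the stages next to each other, with $a=b=1$ elsewhere, therefore gives a pair in $\mathcal C$.

*Step 2: evolution through one stage.* Let $\mathbb X_n$ be the space $\mathbb X$ of stage $n$, and put
$$\mathcal K_n=\{w\in\mathbb X_n:\ |w-(w,e_1)e_1|_1\le(w,e_1)\}.$$
By (5.4) and Remark 4.2, Lemma 3.3 applies on one period with $R=p$ and $\delta=16^{-J'}$. Here $\varepsilon\le C(\theta+4^{-n}\gamma)\le C\theta$. Hence the evolution within a period is bounded by $C$, and the period map satisfies $U=\exp(-pK^2)+O(\theta)$ in the operator norm of $H^1_0$. On the orthogonal complement of $e_1$ in $\mathbb X_n$, the norm of $\exp(-pK^2)$ is at most $\exp(-(1-2^{-n})^4)\le1/2$.

Let $\varphi$ be the initial value of the solution in Lemma 5.1, scaled so that $(\varphi,e_1)=1$. Then $U\varphi=\varrho\varphi$ with $\varrho=\exp(\mu_np)\ge1$. Let $u(0)\in\mathcal K_n$ with $(u(0),e_1)=1$, where time is counted from the start of the stage. Write $U^ku(0)=s_k\varphi+y_k$ with $(y_k,e_1)=0$. Then $s_0=1$, $|y_0|_1\le2$, and
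$$|y_{k+1}|_1\le\tfrac34|y_k|_1,\qquad |s_{k+1}-\varrho s_k|\le C\theta|y_k|_1 .$$
It follows that $|s_k\varrho^{-k}-1|\le C\theta$, and hence that
$$|\exp(-\mu_nt)u(t)-e_1|_1\le C\theta+C(3/4)^{t/p},\qquad 0\le t\le\ell_n.\tag{5.10}$$
In particular, for $t\ge\ell_n/2$ we have $u(t)\in\mathcal K_n$ and $(u(t),e_1)\ge\frac12\exp(\mu_nt)$.

*Step 3: blow-up.* Arrange the stages in increasing order, accumulating at $t=1$. At the start of the first stage, $u$ is a positive multiple of $e_1$. During stage $n$, the projection of $u$ onto $\mathbb X_n$ is a solution. The projection onto $\mathbb X_{n+1}\subset\mathbb X_n$ maps $\mathcal K_n$ into $\mathcal K_{n+1}$ and preserves $(\cdot,e_1)$. By induction, $(u(t),e_1)\ge c\exp(cn^2)$ on the second half of stage $n$. So $(u(t),e_1)$ is not integrable on $(0,1)$.

*Step 4: non-uniqueness.* Place stage $n$ on $[T_{n+1},T_n]$, where $T_n=\sum_{k\ge n}\ell_k$. Let $u_k$ be the solution on $[T_k,1]$ that starts from a positive multiple of $e_1$, scaled so that $(u_k(T_{n_0}),e_1)=1$. Since $\mathcal K_{n+1}\subset\mathcal K_n$, Step 2 gives, for $n_0\le n<k$,
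$$(u_k(T_{n+1}),e_1)\le2\exp(-cn^2)\,(u_k(T_n),e_1),\qquad \sup_{[T_{n+1},T_n]}|u_k|_1\le C(u_k(T_n),e_1).$$
Choose a subsequence along which $u_k(T_n)$ converges weakly in $H^1_0$ for every $n$. The limit $u$ is a weak solution on every $[T,1]$, and $|u|_1\le C\exp(-cn^2)$ on stage $n$. Thus $u(t)\to0$ in $H^1_0$ as $t\to0$, while $(u(1),e_1)>0$.

If $\alpha+\beta<1/2$, then $J'=n$ for large $n$, so the variation of $b$ over one period is bounded. By (2.4), Lemma 3.3 and Remark 4.2, the integral of $|v|_1^2$ over one period is at most $C\exp(-cn^2)$. Stage $n$ contains at most $16^n$ periods. Hence $v\in L^2(0,1;H^1_0)$ and $u_t\in L^2(0,1;H^{-1})$. ∎

By Theorem 4.1, neither phenomenon can occur when $\kappa(0)<\infty$. For $\omega_a=\omega_b=r^\alpha$, the amplitudes in (5.3) are $c_02^{-4\alpha j}$, so the coefficients are also uniformly $\alpha$-Hölder in $x$. This gives the threshold $\alpha=1/4$ for $C^\alpha(\overline\Omega\times[0,1])$ stated in the introduction.

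## 6 Instability Caused by Mesh Changes

Changing the mesh changes both stiffness operators abruptly, even when $a$ and $b$ do not depend on time. As in Dupont [12], we use (2.3) with a space that depends on $n$, so that $u^{n-1}$ enters through its $L^2$ projection. For $a=b$ this scheme is an $L^2$ contraction for any sequence of meshes. For $a\ne b$ it need not be stable.

Let $\Omega=(-1,1)$. Let $a$ and $b$ take the positive values $a_-,b_-$ on $(-1,0)$ and $a_+,b_+$ on $(0,1)$. Let $\mathbb V_0$ be the piecewise linear space on a uniform mesh of width $h$ with an odd number of elements. Let $\mathbb V_1$ be obtained by adding the node $0$. We use uniform time steps, with $\mathbb V_1$ for odd $n$ and $\mathbb V_0$ for even $n$.

**Theorem 6.1 (Switching one node).** *Suppose that $(a_+-a_-)(b_+-b_-)<0$. For every $\mu>0$ there is $h_0>0$ with the following property. For each $h\le h_0$ there is a nonzero $u^0\in\mathbb V_0$ such that $\|u^N\|\ge\exp(\mu)\|u^0\|$ for all sufficiently large even $N$.*

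*Proof.* Let $A_i,B_i$ be the stiffness operators on $\mathbb V_i$. Let $Q$, $P_a$, $P_b$ be the $L^2$ projection and the two Ritz projections onto $\mathbb V_0$. Let $\zeta$ be the hat function of the added node, and put $w=\zeta-Q\zeta$.

For fixed $h$, two steps act on $\mathbb V_0$ as $I-2\Delta t\,\mathcal L+o(\Delta t)$, where
$$\mathcal Lu=\tfrac12(A_0B_0+QA_1B_1)u=A_0B_0u+\frac{(B_0u,P_bw)}{2\|w\|^2}A_0P_aw .$$
Thus $u^N\to\exp(-\mathcal L)u^0$, and it suffices to find an eigenvalue $-z$ of $\mathcal L$ with $z>\mu$. The vector $(z+A_0B_0)^{-1}A_0P_aw$ is a corresponding eigenvector if
$$\Phi_h(z):=\big((I+zA_0^{-1}B_0^{-1})^{-1}P_aw,\ P_bw\big)=-2\|w\|^2 .$$
The function $\Phi_h$ is continuous on $[0,\infty)$ and tends to $0$ at infinity. Also $\|w\|$ and $\|Q\zeta\|$ tend to $0$ with $h$. It is therefore enough to show that $\lim_{h\to0}\Phi_h(\mu)<0$.

On each element, the mean of $a$ times $(P_a\zeta)'$ equals one common constant, to which $(a_--a_+)/h$ is added on the central element. Hence $P_aw\to\sigma_as_a$ in $L^2$, where $\sigma_a=2(a_--a_+)/(a_-+a_+)$. The function $s_a$ vanishes at $\pm1$, jumps by $+1$ at $0$, and has the same constant flux $as_a'$ on both sides. The same holds for $b$. The Galerkin inverses converge in the operator norm of $L^2$ to the exact inverses $A^{-1}$ and $B^{-1}$. So
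$$\Phi_h(z)\to\sigma_a\sigma_b\,(y,s_b),\qquad y=(I+zA^{-1}B^{-1})^{-1}s_a .$$

Since $\sigma_a\sigma_b<0$, it remains to prove that $(y,s_b)>0$ for all $z\ge0$. This holds at $z=0$, because $s_a$ and $s_b$ have the same sign at every point. By continuity, we only need to exclude $(y,s_b)=0$.

Put $u=B^{-1}y$. Integration by parts gives $(y,s_b)=(bu')(0)$, so in that case $u'(0\pm)=0$. On each half interval we have $(ay')'=zu$ and $bu''=-y$. Moreover $ay'$ is continuous at $0$, and $u=y=0$ at $\pm1$. Integrating by parts twice on each half, we find
$$z\|u\|^2=-\int ay'u'=\int ayu''=-\int\frac ab\,y^2 .$$
This forces $y=0$, which is impossible because $y$ jumps by 1 at $0$. ∎

If the old solution is instead transferred by the Ritz projection of $b$, then (2.4) restores stability for time independent $b$ and any sequence of meshes.

## 7 Conclusions

For uniformly elliptic coefficients whose moduli satisfy (2.2), a single integral decides whether the block systems (1.2) combine into a stable method. When $\kappa(0)$ is finite, the equation is well posed and the scheme needs no relation between $h$ and $\Delta t$. When it is infinite, existence and uniqueness can both fail on a cube, and on uniform dyadic grids the logarithm of the worst-case amplification grows like $\kappa(\delta)^2$. In the one-dimensional example of Section 6, mesh changes alone cause unbounded growth. We have not treated degenerate coefficients, and Theorem 6.1 does not quantify how small the time step must be.
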